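# Thresholds for Arrow's Impossibility Theorem on Random Domains with Many Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Which sets of preference profiles escape Arrow's theorem? We study this question for a domain formed by $k\ge n$ independent, uniformly random profiles of strict preferences, with $m$ alternatives and $n\to\infty$ voters. For $m=3$ and $k\sim c\,3^n$, the probability that Arrow's theorem holds tends to $(1-e^{-c^2})^6$. For $m\to\infty$ and any fixed $\delta\in(0,1)$, we find two regimes. If $\log_2 m\le(1-\delta)\sqrt{2n}$, the theorem starts to hold at
$$\log_2 k=n+(1+o(1))\Big(\frac{n}{\log_2m}-\frac{\log_2m}{2}\Big).$$
If $\log_2m\ge(1+\delta)\sqrt{2n}$, it starts to hold at $k=(1+o(1))2^n\ln(m2^n)$. In the second regime, with high probability, the domain escapes the theorem exactly when some dictatorship can be altered at a single vertex of Baryshnikov's simplicial complex. In the first, escapes survive for much longer, because a constant social ranking can be repaired until it is unanimous.

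## 1 Introduction

Arrow's theorem [2] assumes that society must rank the alternatives at every profile of preferences. On a smaller set of profiles, a non-dictatorial social welfare function satisfying his other conditions may or may not exist. The two cases have been told apart for common domains [9] and for Cartesian domains [4]. For arbitrary domains the problem is open. It motivates the work of Lara, Rajsbaum and Raventós-Pujol [15], which is the starting point of this paper.

Following Baryshnikov [3] and [18], the authors of [15] represent a domain by a simplicial complex. They show that certain triangles in its $2$-skeleton force a dictator, and they ask whether the $2$-skeleton can yield characterizations for general numbers of voters and alternatives.

We address this question for typical domains. Suppose that profiles are drawn at random, one after another. When does the resulting domain stop escaping Arrow's theorem, and which escape is the last to disappear?

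The conditions in [15] say little about this process. They require specific subprofiles on a triple, which are unlikely to be present before order $6^n$ draws. Conditions that imply a free triple [5, 10] need at least $6^n$ profiles. We show that the dictator appears exponentially earlier.

### 1.1 Our Contributions

Let the domain consist of $k\ge n$ independent uniform profiles, and let $n\to\infty$. Throughout, $\log$ is to base $2$, and
$$\Delta=\frac{k}{2^n},\qquad \lambda=\ln(m2^n),\qquad \Gamma=\log m\cdot\log(\Delta\sqrt m).$$
Two ways of escaping Arrow's theorem compete.

The first is local. Suppose that some voter ranks two alternatives next to each other whenever society splits on them in one particular, non-unanimous way. Society can then follow that voter everywhere except at that split. We call such a split a *loose vertex*. For large $m$, loose vertices disappear near $\Delta=\lambda$.

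The second is global. Start from a constant social ranking, change it where unanimity requires, and then repair the cycles that these changes create. This can be done with about $2^\Gamma$ changes, and there is room for them until $\Gamma$ is close to $n$.

Our main result, Theorem 11, shows that no other escape lasts appreciably longer. For fixed small $\varepsilon>0$ and $m\ge m_0(\varepsilon)$, the following hold with high probability.

* If $\Gamma\le(1-\varepsilon)n$, the domain escapes Arrow's theorem.
* If $\Gamma\ge(1+\varepsilon)n$, it escapes if and only if it has a loose vertex.

There is no upper bound on $m$. The two escapes change places at $\log m\approx\sqrt{2n}$, which gives the two regimes in the abstract (Corollary 12).

For three alternatives we obtain an exact limit law (Theorem 15). When $k\sim c\,3^n$, Arrow's theorem holds, with high probability, exactly when the complex contains six kinds of two-triangle configurations. For every fixed $m\ge3$, the threshold lies between $(2+\delta_m)^n$ and order $3^n$, where $\delta_m>0$ (Corollary 16).

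### 1.2 Additional Related Work

Fishburn and Kelly [7] and Dasgupta [6] study the smallest domains on which Arrow's theorem holds and continues to hold under enlargement. For fixed $m$, the minimum size has order $2^n$ [6]. By Corollary 16, random domains need exponentially more profiles.

The closest probabilistic results are the quantitative Arrow theorems of Kalai [12], Mossel [17] and Keller [13]. They show that a rule with few cycles is near one of the always-transitive rules described by Wilson [19] and Mossel [17]. These include constant rules. Unanimity concerns an exponentially small fraction of the splits of each pair, so closeness alone neither excludes nearly constant rules nor produces an exact dictator. We use Keller's results as an input, and most of our work concerns these two issues. The phase transition of Koehler and Mossel [14] is of a different kind, being driven by correlation between voters.

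Three further ideas have earlier sources. A loose vertex is a one-split analogue of the inseparable pairs of Kalai and Ritz [11]. Lemma 5 counts connected sets of errors, as Linial and Meshulam [16] do for cocycles of random complexes. The exploration in Proposition 7 is in the style of those used for bootstrap percolation [8].

## 2 Preliminaries

### 2.1 Preference Domains and Social Welfare Functions

Let $X$ be a set of $m\ge3$ alternatives, let $M=\binom m2$, and let $N=\{1,\dots,n\}$ be the set of voters. A *coalition* is a subset of $N$. A *profile* assigns a linear order of $X$ to each voter, and a *domain* $D$ is a non-empty set of profiles.

A *social welfare function* (SWF) maps each profile in $D$ to a linear order. It is *unanimous* if it respects every pairwise comparison on which all voters agree. It satisfies *independence of irrelevant alternatives* (IIA) if its ranking of each pair depends only on the voters' rankings of that pair. It is *dictatorial* if it always returns the order of one fixed voter. A domain is *Arrow-consistent* if it admits a non-dictatorial unanimous IIA-SWF, and *Arrow-inconsistent* otherwise.

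### 2.2 Domains as Simplicial Complexes

A *vertex* $U_{ab}^G=U_{ba}^{N\setminus G}$ records that $G$ is the coalition preferring $a$ to $b$. It is *unanimous* if $G\in\{\varnothing,N\}$. Each pair carries $2^n$ vertices. For $Y\subseteq X$, let $V_Y$ be the set of vertices on pairs in $Y$. For a set $E$ of vertices, put $\mu(E)=|E|/2^n$.

We identify a profile $P$ with its set of $M$ vertices. The complex $N_D$ of [3, 15] has the profiles of $D$ as its facets.

**Definition 1.** A *rule* $F$ assigns to every vertex of $V_X$ an order of its pair. It thus gives a tournament $F(P)$ at each profile. It is *transitive on $D$* if $F(P)$ is transitive for all $P\in D$. It is *unanimous* if it follows the voters at unanimous vertices.

Rules that are transitive on $D$ induce exactly the IIA-SWFs on $D$, which are the chromatic simplicial maps of [15]. Their values outside $N_D$ are irrelevant. Hence $D$ is Arrow-inconsistent iff every unanimous rule that is transitive on $D$ follows one voter at all vertices of $N_D$.

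Transitivity is a condition on the triangles of $N_D$:
$$\text{if $F(P)$ ranks $b$ over $a$, then for every other $c$ it ranks $b$ over $c$ or $c$ over $a$.}\tag{1}$$

**Definition 2.** A *signed dictatorship* is a rule that always follows, or always reverses, one fixed voter. A rule on a triple *has an extreme* if one alternative is always first or always last. Two rules are *$\gamma$-close on $Y$* if they differ on at most $\gamma2^n$ vertices of each pair in $Y$.

### 2.3 Quantitative Versions of Arrow's Theorem

**Theorem 1** (Keller [13, Theorems 1.3 and 2.15, Lemma 3.2]). *Let $F$ be a rule on three alternatives that produces a cycle with probability $\pi$ at a uniform profile.*

1. *$F$ is $C\pi^{1/3}$-close to a signed dictatorship or to a rule with an extreme, where $C$ is an absolute constant.*
2. *Let $\eta(F)$ be the minimum, over ordered pairs $ab$, of the fraction of vertices on that pair at which $F$ prefers $a$. Then $\pi\ge\eta(F)^{9/8+o(1)}$ as $\eta(F)\to0$, uniformly in $n$.*

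In a uniform order, the comparisons on two distinct pairs have correlation $0$ if the pairs are disjoint, and $\pm1/3$ otherwise. So, for sets $A,B$ of vertices on two distinct pairs, the Bonami–Beckner inequality [13, Proposition 2.8] shows that a uniform profile meets both with probability at most $(\mu(A)\mu(B))^{3/4}$.

**Lemma 2.** *Let $P$ be uniform. Then $\Pr[x\in P]=2^{-n}$, and $\Pr[x,y\in P]\le3^{-n}$ for $x\ne y$. For $E\subseteq V_Y$,*
$$\sum_{x,y\in E,\ x\ne y}\Pr[x,y\in P]\le|Y|\,\mu(E)^{3/2}.$$

*Proof.* The first two statements follow voter by voter. Let $E_e$ be the part of $E$ on the pair $e$. The sum is at most $(\sum_e\mu(E_e)^{3/4})^2$, which is at most $\binom{|Y|}2^{1/2}\mu(E)^{3/2}$ by Hölder's inequality. ∎

## 3 Random Domains in the Combinatorial Topology Framework

From now on, $D$ consists of $k\ge n$ independent uniform profiles, called *samples*. Both $m$ and $k$ may depend on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$, and we always take $n$ large. The parameter $\Delta$ is the expected number of samples through a given vertex. The longer proofs are in the Appendix.

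### 3.1 Loose Vertices

**Definition 3.** A non-unanimous vertex of $N_D$ on the pair $\{a,b\}$ is *loose for voter $i$* if $i$ ranks $a$ and $b$ consecutively in every profile of $D$ containing it. It is *loose* if it is loose for some voter.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$.*

1. *W.h.p., if $N_D$ has a loose vertex then $D$ is Arrow-consistent.*
2. *If $\Delta\le(1-\varepsilon)\lambda$, then w.h.p. $N_D$ has a loose vertex.*
3. *If $\Delta\ge(1+\varepsilon)\lambda$ and $m\ge10/\varepsilon$, then w.h.p. it has none.*

See Appendix A.1 for the proof.

### 3.2 From Approximate to Exact Agreement

**Lemma 4.** *Suppose $\Delta\ge0.9\lambda$. W.h.p., every rule that is transitive on $D$ has cycle probability at most $4/\Delta+4\cdot2^{-n}$ on every triple.*

*Proof.* There are $2^{3\cdot2^n}$ rules on a triple. One with a larger cycle probability is transitive on all samples with probability at most $e^{-4\cdot2^n-4\Delta}$. Finally, $m^3\,2^{3\cdot2^n}e^{-4\cdot2^n-4\Delta}\to0$. ∎

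To obtain exact conclusions, we must show that a rule cannot depart from its approximation on a small set. Let $\Phi$ be a rule on $Y$ that is transitive at every profile. For $x\in V_Y$, let $\kappa(x)$ be the probability, given $x\in P$, that the two alternatives of $x$ are not consecutive in the order $\Phi(P)$ of $Y$. For a signed dictatorship, $\kappa(x)=1-2/|Y|$.

**Lemma 5.** *There are absolute constants $\gamma_0,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$ and $|Y|\le40$. Fix $\Phi$ as above with $\kappa\ge1/3$ everywhere, and fix a non-empty $R\subseteq V_Y$. The probability that some rule is transitive on $D$, is $\gamma_0$-close to $\Phi$ on $Y$, and differs from $\Phi$ at every vertex of $R$, is at most*
$$\exp\Big(-\Delta\sum_{x\in R}(\kappa(x)-0.01)\Big).$$

See Appendix A.2 for the proof.

## 4 Arrow's Theorem with Many Alternatives

In this section $\varepsilon\in(0,1/10]$ is fixed, and $m\ge m_0$, where $m_0$ is large in terms of $\varepsilon$. We write $\ell=\log m$, so that $\Gamma=\ell\log\Delta+\ell^2/2$.

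### 4.1 Escaping the Impossibility by Repairing a Constant Rule

Label the alternatives $0,\dots,m-1$ and write them as binary strings of length $h=\lceil\ell\rceil$. The *base order* prefers smaller labels. The *level* of a pair is the length of the longest common prefix of its two strings.

If $u<w<v$, one of $uw$ and $wv$ has the same level as $uv$, and the other has a larger level. We call the latter a *child* of $uv$.

**Definition 4.** A set of pairs is *closed* if it contains all children of its members, and contains $uv$ whenever it contains $uw$ and $wv$ with $u<w<v$. The *closure* of a set is its smallest closed superset.

Put $w_j=\prod_{i=1}^j2^{h-i}$ for $0\le j<h$.

**Lemma 6.**

1. *Reversing a closed set of pairs in the base order gives a linear order.*
2. *If all pairs of a set have level at least $j$, so do all pairs of its closure.*
3. *If $e$ has level $i$, the closure of $\{e\}$ consists of $e$ and, for each $j>i$, at most $w_j/w_i$ pairs of level $j$.*

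*Proof.* A cycle on $u<w<v$ arises only if $uv$ alone is reversed, or if exactly $uw$ and $wv$ are. Closedness excludes both. Part 2 holds because the pairs of level at least $j$ form a closed set.

For part 3, let $e=uv$. Let $I$ consist of the following pairs inside the interval $[u,v]$: the pair $e$, the pairs of level $i+1$ containing $u$ or $v$, and all pairs of level at least $i+2$. This set contains the children of its members.

Suppose $ab,bc\in I$ with $a<b<c$. Neither pair is $e$. If both have level at least $i+2$, so does $ac$. If $ab$ has level $i+1$, then $a=u$, so $ac$ has level $i+1$ and contains $u$. The case of $bc$ is symmetric. Thus $I$ is closed.

The interval has at most $2^{h-i}$ alternatives, and each lies in at most $2^{h-j-1}$ pairs of level $j$. So $I$ has at most $2^{h-j}$ pairs of level $j=i+1$, and at most $2^{h-i-1}2^{h-j-1}$ pairs of each level $j\ge i+2$. ∎

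We mark the vertices at which all voters oppose the base order. We then keep marking vertices until, in every sample, the marked pairs form a closed set. Reversing the base order at the marked vertices gives a rule that is transitive on $D$.

If samples never interfered with each other, passing from level $j-1$ to level $j$ would multiply the number of marks by roughly $\Delta2^{h-j}$. The total would be roughly $2^\Gamma$. Samples do interfere, and this sends marks back to smaller levels. In Appendix A.3 we show that the feedback remains small below $\Gamma=n$.

**Proposition 7.** *Suppose $\Delta\ge n/2$ and $\Gamma\le(1-\varepsilon)n$. W.h.p., both $U_{01}^{\{1\}}$ and $U_{01}^{N\setminus\{1\}}$ belong to $N_D$, and some unanimous rule that is transitive on $D$ prefers $0$ to $1$ at both.*

Every voter prefers $1$ to $0$ at one of these two vertices, so such a rule has no dictator.

### 4.2 Proving the Impossibility through Growth in the 2-Skeleton

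The next lemma shows that no other way of repairing does appreciably better. Fix $Z\subseteq X$ with $|Z|=\min(m,\lceil2^{2\sqrt n}\rceil)$.

**Lemma 8.** *Suppose $\Delta\ge0.9\lambda$ and $\Gamma\ge(1+\varepsilon)n$. W.h.p., every unanimous rule that is transitive on $D$ is $o(1)$-close to a signed dictatorship on some triple in $Z$.*

The proof is in Appendix A.4. A counterexample would nearly follow a fixed order on all non-consecutive pairs. Unanimity reverses the two ends of that order at one vertex. By (1), each reversal of two distant alternatives forces many reversals at about half the distance. After almost $\log m$ halvings there are too many of them.

**Lemma 9.** *Under the hypotheses of Lemma 8, w.h.p. every unanimous rule that is transitive on $D$ is $o(1)$-close on $X$ to the dictatorship of some voter.*

*Proof.* Let $F$ be such a rule. By Lemma 8, it is close to a signed dictatorship $\Phi$ on a triple $T\subseteq Z$. There are $2^{O(\sqrt n)}$ choices of $(T,\Phi)$.

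If $\Phi$ reverses its voter, then $F$ differs from it at a fixed unanimous vertex. By Lemma 5, this happens for some $(T,\Phi)$ with probability at most $2^{O(\sqrt n)}e^{-0.32\Delta}=o(1)$. So we may assume that $\Phi$ follows a voter $i$.

By Lemma 4 and Theorem 1, on every triple $F$ is close to a signed dictatorship or to a rule with an extreme. On any pair, a signed dictatorship differs on at least half the vertices from each constant and from each other signed dictatorship. Hence, for $a,b\in T$ and $v\notin T$, the rule on $\{a,b,v\}$ is close either to the dictatorship of $i$ or to a rule whose extreme is $v$.

Suppose the second case occurs. The pair $av$ is then nearly constant, so $v$ is also the extreme, on the same side, of the triple formed with $a$ and the third member of $T$. Thus on $T\cup\{v\}$ the rule $F$ is close to the rule $\Phi'$ that follows $i$ on $T$ and always puts $v$ first, or always last.

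For $\Phi'$ we have $\kappa=1/3$ on pairs inside $T$. Given how $i$ compares $a$ with $v$, the probability that $a$ is at a specified end of $i$'s order on $T$ is $1/6$ or $1/2$. So $\kappa\ge1/2$ on the three pairs containing $v$. On each of these pairs, $F$ differs from $\Phi'$ at a specified unanimous vertex. By Lemma 5, the second case has total probability at most $2^{O(\sqrt n)}m\,e^{-1.47\Delta}=o(1)$.

So $F$ nearly follows $i$ on every pair meeting $T$. For $v,v'\notin T$ and $a\in T$, the triple $\{a,v,v'\}$ has two such pairs. It is therefore close to the dictatorship of $i$ as well. ∎

**Proposition 10.** *Under the hypotheses of Lemma 8, w.h.p. every unanimous rule that is transitive on $D$ follows some voter $i$ at all vertices of $N_D$ that are not loose for $i$.*

*Proof.* Take $i$ from Lemma 9, and call a vertex an *error* if the rule differs from $i$ there. Errors are not unanimous. Suppose that an error of $N_D$, on the pair $ab$, is not loose for $i$. Then some sample $P$ contains it, and in $P$ voter $i$ ranks $a$ over $b$, say, with something in between. By (1), each intermediate alternative $w$ gives another error of $P$, on $aw$ or on $wb$.

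If there is one intermediate alternative, we obtain two errors. Given $P$ and $i$, there are at most $2m$ possibilities for them. Otherwise we use the two alternatives directly after $a$ and obtain three errors, with at most $4m^2$ possibilities.

Condition on $P$ and on one possibility. Extend the alternatives involved, in a fixed way, to a set $Y$ of size $40$. Apply Lemma 5 to the other $k-1$ samples, with $\kappa=0.95$. The total probability is
$$O\big(kn\,(me^{-1.88\Delta}+m^2e^{-2.82\Delta})\big).$$
This tends to $0$, because $k=2^n\Delta$ and $e^\Delta\ge(m2^n)^{0.9}$. ∎

**Theorem 11.** *For every $\varepsilon\in(0,1/10]$ there is $m_0$ such that the following hold for $n\to\infty$, $m=m(n)\ge m_0$ and $k=k(n)\ge n$.*

1. *If $\Gamma\le(1-\varepsilon)n$ or $\Delta\le(1-\varepsilon)\lambda$, then w.h.p. $D$ is Arrow-consistent.*
2. *If $\Gamma\ge(1+\varepsilon)n$, then w.h.p. $D$ is Arrow-consistent if and only if $N_D$ has a loose vertex.*
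3. *If $\Gamma\ge(1+\varepsilon)n$ and $\Delta\ge(1+\varepsilon)\lambda$, then w.h.p. $D$ is Arrow-inconsistent.*

*Proof.* Part 1 follows from Lemma 3 and Proposition 7, since $0.9\lambda>n/2$. In part 2, if $\Delta<0.9\lambda$, both sides hold w.h.p. by Lemma 3. Otherwise apply Lemma 3(1) and Proposition 10. Part 3 follows from part 2 and Lemma 3(3). ∎

We say that *the threshold is at $f\sim g$* if, for every fixed $\xi>0$, the domain is w.h.p. Arrow-consistent when $f\le(1-\xi)g$ and w.h.p. Arrow-inconsistent when $f\ge(1+\xi)g$.

**Corollary 12.** *Fix $\delta\in(0,1)$, and let $n,m\to\infty$ with $k\ge n$.*

1. *If $\log m\le(1-\delta)\sqrt{2n}$, the threshold is at $\log\Delta\sim n/\log m-(\log m)/2$.*
2. *If $\log m\ge(1+\delta)\sqrt{2n}$, the threshold is at $k\sim2^n\ln(m2^n)$. Moreover, w.h.p. $D$ is Arrow-consistent iff $N_D$ has a loose vertex.*

*Proof.* Put $\theta=n/\ell-\ell/2$, so that $\Gamma-n=\ell(\log\Delta-\theta)$. In case 1 we have $\ell\theta\ge\delta n$ and $2^\theta\ge2\lambda$, so Theorem 11 applies on both sides. In case 2 we have $\Gamma\ge(1+\delta)n$ whenever $\Delta\ge1$, and Lemma 3 covers $\Delta<1$. ∎

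## 5 Arrow's Theorem with Three Alternatives

Now let $m=3$, so that profiles are triangles. As in [15], the triangles containing a unanimous vertex are the important ones.

**Definition 5.** Let $X=\{a,b,c\}$. A *bow tie of type $(a,+)$* consists of two distinct samples that share their vertex on $bc$, where all voters prefer $a$ to $b$ in the first and all prefer $a$ to $c$ in the second. Type $(a,-)$ is defined by reversing these two preferences. There are six types.

**Lemma 13.** *W.h.p., if some type of bow tie is absent, then $D$ is Arrow-consistent. If $k/3^n\to c_0<\infty$, the numbers of bow ties of the six types converge to independent Poisson variables of mean $c_0^2$.*

*Proof.* By symmetry, suppose that type $(a,+)$ is absent. Let $a$ beat $b$ only when this is unanimous, and likewise for $a$ against $c$. A sample in which $a$ beats only $b$ demands that $c$ beat $b$. One in which $a$ beats only $c$ demands the opposite.

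Conflicting demands at a vertex would form a bow tie. The demands also respect unanimity: if all voters prefer $a$ to $b$ and $b$ to $c$, then $a$ beats both. Meet the demands and follow voter $1$ at the remaining vertices on $bc$. This rule is unanimous and transitive on $D$. It has no dictator w.h.p., since each voter prefers $a$ to $b$ in some sample where this is not unanimous.

For one voter, $4$ of the $36$ pairs of orders are compatible with a given type. So two given samples, in given roles, form that bow tie with probability $9^{-n}$. If $f(P)$ is this probability conditional on one of the samples, then
$$\mathbb Ef^2=\big((4+1+1)/216\big)^n=36^{-n}.$$
By Cauchy–Schwarz, the expected number of pairs of bow ties sharing exactly one sample is $O(k^336^{-n})=o(1)$. Two different bow ties on the same samples leave at most $3$ pairs of orders for each voter, so they contribute $O(k^212^{-n})=o(1)$. Bow ties on disjoint samples are independent, and $k^381^{-n}\to0$. The Poisson process approximation of [1, Theorem 2] gives the claim. ∎

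A bow tie forces only one additional change to the rule just described. In Appendix A.5 we show that this change starts a cascade.

**Lemma 14.** *Suppose $k/3^n\to c_0\in(0,\infty)$. W.h.p., if all six types of bow tie occur, every unanimous rule $F$ that is transitive on $D$ has $\eta(F)>2^{-n/2}$.*

**Theorem 15.** *Let $m=3$, $n\to\infty$ and $k/3^n\to c_0\in(0,\infty)$. W.h.p., $D$ is Arrow-inconsistent iff it contains bow ties of all six types. Consequently,*
$$\Pr[D\text{ is Arrow-inconsistent}]\to\big(1-e^{-c_0^2}\big)^6.$$

*Proof.* By Lemma 13, it suffices to treat the case in which all six types occur. Let $F$ be unanimous and transitive on $D$. Lemma 4 gives cycle probability $\pi=O((2/3)^n)$.

If Theorem 1(1) made $F$ close to a rule with an extreme, then $\eta(F)\to0$. Theorem 1(2) and Lemma 14 would give $\pi\ge2^{-(9/16+o(1))n}$. This is impossible, because $9/16<\log(3/2)$.

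So $F$ is $o(1)$-close to a signed dictatorship. By Lemma 5, some such rule differs from its signed dictatorship at some vertex with probability at most $6n2^ne^{-0.32\Delta}=o(1)$. Thus $F$ is a signed dictatorship, and by unanimity it is a dictatorship. ∎

**Corollary 16.** *Fix any $m\ge3$ and let $n\to\infty$. There is $\delta_m>0$ such that $D$ is w.h.p. Arrow-consistent if $n\le k\le(2+\delta_m)^n$. If $k/3^n\to\infty$, it is w.h.p. Arrow-inconsistent.*

*Proof.* For the first claim, Lemma 3 covers $\Delta<n/2$. Otherwise, regard the samples as restrictions of uniform samples on $\max(m,m_0)$ alternatives. For small $\delta_m$, Proposition 7 applies with $\varepsilon=1/10$. Restrict its rule to the alternatives $0,\dots,m-1$.

For the second claim, fix $c_0$. The first $\lceil c_03^n\rceil$ samples contain every vertex w.h.p. By Theorem 15, they force a dictator on every triple, except with a limiting probability that tends to $0$ as $c_0\to\infty$. Triples sharing a pair have the same dictator, so one voter is followed at all vertices. ∎

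## 6 Conclusions

For uniformly random domains with many voters, we have characterized escape from Arrow's theorem in two settings: three alternatives at the critical size, and sufficiently many alternatives outside the window $\Gamma=(1\pm\varepsilon)n$. The structural conditions involved, bow ties and loose vertices, can be read from the profiles of the domain. The growth argument shows how constraints accumulate across many triples in the $2$-skeleton, and this is what lowers the threshold from $3^n$ to about $2^n$ as $m$ grows.

The characterization of all domains remains open. For random domains, we have not determined the exact exponential base for fixed $m\ge4$, the behaviour inside the window, or the case of a fixed number of voters. The corresponding threshold for the Gibbard–Satterthwaite theorem is another natural question.

## A Appendix

### A.1 Proof of Lemma 3

**Part 1.** Reverse the dictatorship of $i$ at a vertex that is loose for $i$. This swaps consecutive alternatives only, so the rule is unanimous and transitive on $D$. It does not always follow $i$. Fix two pairs. Except with probability at most $n^22^{-k}$, any two voters disagree on each of these pairs in some sample. One alteration then cannot turn the dictatorship of $i$ into that of another voter.

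**Part 2.** For $t\le k$ and $j\le\lfloor m/2\rfloor$, consider the vertex of sample $t$ on the pair that voter $1$ ranks in positions $2j-1,2j$. Let $I_{tj}$ indicate that this vertex is non-unanimous and lies in no other sample. In that case it is loose.

With $q=(1-2^{-n})^k$, we have $\mathbb EI_{tj}=(1+o(1))q$. The sum of these expectations tends to infinity. For $\Delta<1$ this follows from $k\ge n$, and for $\Delta\ge1$ it follows from $q\ge e^{-(1-\varepsilon/2)\lambda}$.

Two indicators with the same $t$ concern disjoint pairs, so their product has expectation at most $(1+o(1))q^2$. For different $t$, condition on the two samples. The product vanishes if the two vertices coincide. Otherwise the same bound holds, unless the pairs share exactly one alternative. This has probability at most $4/m$, and by Lemma 2 it multiplies the bound by at most
$$(1+2\cdot3^{-n})^k\le(m2^n)^{a},\qquad a=2(2/3)^n.$$
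Since $m^a\le1+am$, we have $((m2^n)^a-1)/m\to0$ uniformly in $m$. Chebyshev's inequality now gives $\sum I_{tj}>0$ w.h.p.

**Part 3.** Choose a sample, a voter and a consecutive pair in that voter's order. Each other sample contains the resulting vertex and shows that it is not loose for that voter with probability $(1-2/m)2^{-n}$. So a loose vertex exists with probability at most $2n\Delta e^{\lambda-(1-2/m)\Delta}=o(1)$. ∎

### A.2 Proof of Lemma 5

Given such a rule, call a vertex of $V_Y$ an *error* if the rule differs from $\Phi$ there. Start a list with $R$ and work through it. Whenever a sample contains the current vertex and an unlisted error, *record* that sample and append all its unlisted errors.

Let $E$ be the final list and $s=|E|$. Then $s\le780\gamma_02^n\le2^n$, and $q\le s$ distinct samples are recorded. Every sample meeting $E$ has all its errors in $E$.

Encode each recorded sample by its index, the position of the current vertex, and the set of pairs appended. The positions form a non-decreasing sequence. So for given $s$ and $q$ there are at most $4^s(2^{780}k)^q$ codes.

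Fix a code and reveal its samples in order. Each must contain a vertex that is already determined, which has probability $2^{-n}$. Together they determine $E$.

No remaining sample can meet $E$ in exactly one vertex whose alternatives are non-consecutive in $\Phi(P)$, because reversing only that pair creates a cycle. By Lemma 2, a uniform profile does this with probability at least
$$2^{-n}\sum_{x\in E}\big(\kappa(x)-40\mu(E)^{1/2}\big)\ge2^{-n}\sum_{x\in E}(\kappa(x)-0.001),$$
if $\gamma_0$ is small. There are at least $(\Delta-1)2^n$ remaining samples. For an absolute constant $C'$, the probability in the lemma is therefore at most
$$\sum_{s\ge|R|}(C'\Delta)^s\exp\Big(-(\Delta-1)\Big[\sum_{x\in R}(\kappa(x)-0.001)+0.33(s-|R|)\Big]\Big).$$
For large $\Delta$, successive terms decrease by a factor of at least $2$, and the first is at most half the claimed bound. ∎

### A.3 Proof of Proposition 7

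The hypotheses give $\log\Delta\le n/\ell$ and $\ell\le\sqrt{2n}$. So, for large $m_0$, every factor $(n\Delta M)^{O_\varepsilon(1)}$ below is at most $2^{\varepsilon n/8}$. Put
$$\tau=\lceil2^{(1-\varepsilon/2)n}\rceil,\qquad\zeta=2^{-\varepsilon n/4},\qquad r_0=\lceil4/\varepsilon\rceil.$$

Define a symmetric matrix by $K(x,y)=\Pr[y\in P\mid x\in P]$ for $x\ne y$, and $K(x,x)=0$. Along a fixed sequence of pairs, the single-voter correlations multiply. Summing over the intermediate pairs gives
$$K^q(x,y)\le M^{q-1}\Big(\frac{1+3^{-q}}2\Big)^n.\tag{2}$$

**The exploration.** The *seeds* are the $M$ vertices at which all voters oppose the base order. The *special* vertices are the unanimous ones and the two in the statement. Initially only the seeds are marked.

To *process* a marked vertex $x$, query the unexposed samples one at a time, asking whether each contains $x$. If one does, expose it completely. We call $x$ its *entry* and its other vertices *outer*. The level of a vertex is that of its pair, and the level of an exposed sample is that of its entry.

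After each query, as long as the marked pairs of some exposed sample are not closed, let that sample mark its vertices on their closure. Continue until every marked vertex has been processed once.

Two exposed samples *collide* if some vertex is outer in both. *Clusters* are the components of the collision graph. Let $A$ be the multiset consisting of the seeds and the outer vertices of the exposed samples. Put
$$\psi_q=\max_y\sum_{a\in A}K^q(a,y),\qquad\varphi_q=\max_y\sum_{x\text{ processed}}K^q(x,y),$$
where a vertex counts as processed once its processing begins. Every marked vertex lies in $A$, so $\varphi_q\le\psi_q$.

We stop and declare failure if any of the following occurs.

* (F1) $2\Delta\psi_1>\zeta$.
* (F2) An outer vertex is special.
* (F3) A cluster has at least $M^{r_0}$ samples.
* (F4) The number of processed vertices reaches $\tau$.

The first three are checked after each query, before any new marking. None holds initially.

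If the exploration does not fail, the marked pairs of every sample are closed, and the seeds are the only marked special vertices. Lemma 6 then gives the required rule. The two vertices in the statement belong to $N_D$ w.h.p., since $\Delta\to\infty$. It remains to bound the probability of failure.

An unexposed sample is known only to avoid at most $\tau$ vertices, an event of probability at least $1/2$. So its conditional law is at most twice the uniform law.

**Failure (F1).** Fix $y$ and $q$. A query at $x$ increases $\sum_{a\in A}K^q(a,y)$ by an amount $\xi\in[0,b]$, where $b=M^q(2/3)^n$. Its conditional mean $\bar\xi$ is at most $2^{1-n}K^{q+1}(x,y)$.

Since $e^t\le1+2t$ on $[0,1]$, the process $\exp(\sum(\xi-2\bar\xi)/b)$ is a supermartingale. So $\sum\xi\le2\sum\bar\xi+2nb$ at the end, except with probability $e^{-2n}$.

Choose a constant $Q$ with $1+3^{-Q}\le2^{\varepsilon/8}$. A union bound over $y$ and $q$ shows that w.h.p.
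$$\psi_q\le4\Delta\varphi_{q+1}+3nM^q(2/3)^n\qquad(1\le q\le Q).$$
By (2), $\varphi_{Q+1}\le2M^Q2^{-3\varepsilon n/8}$. Iterating gives $2\Delta\psi_1\le(n\Delta M)^{O(Q)}2^{-3\varepsilon n/8}\le\zeta$. So (F1) has probability $o(1)$.

**A hitting estimate.** All processed vertices lie in $A$ as it stood at the last check that was passed. Hence $2\Delta\varphi_1\le\zeta$ always.

Let $B$ be an increasing set of vertices that is determined before each query. A *hit* is a pair consisting of a newly exposed sample and one of its outer vertices in the current $B$. Summing conditional expectations over the at most $k$ queries at each processed vertex gives
$$\mathbb E[\text{number of hits}]\le\zeta\,\mathbb E|B_{\rm final}|.\tag{3}$$

**Failure (F2).** By (3), this has probability at most $(2M+2)\zeta=o(1)$.

**Failure (F3).** Let $C_r$ be the set of samples in clusters of size at least $M^r$. A new sample joins at most $M-1$ existing clusters. If $C_{r+1}$ grows, one of these clusters lies in $C_r$, and the growth is at most $M^{r+2}$. Apply (3) to the outer vertices of $C_r$ to get
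$$\mathbb E|C_{r+1}|\le\zeta M^{r+3}\,\mathbb E|C_r|.$$
Since $\mathbb E|C_0|\le2\Delta\tau$ and $\zeta^{r_0}\le2^{-n}$, we obtain $\mathbb E|C_{r_0}|=o(1)$.

**Failure (F4).** Before failure, a marked outer vertex of a sample was marked either by that sample or by one colliding with it. Induction over the markings, with Lemma 6(2), gives two facts.

* A sample that has not collided marks only within the closure of its entry pair.
* A sample never marks below the smallest level of a sample in its cluster.

Let $S_j$ be the expected number of processed vertices of level $j$. The expected number of exposed samples of level $j$ is at most $2\Delta S_j$.

A query exposes a sample that collides at once with conditional probability at most $2^{1-n}\psi_1\le\zeta/k$. By (3), the expected number of level-$j$ samples that first collide later is at most $2\zeta\Delta MS_j$. So at most $3\zeta\Delta MS_j$ samples of level $j$ collide, in expectation.

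A cluster marks fewer than $M^{r_0+1}$ vertices. The two facts and Lemma 6(3) now give
$$S_j\le M+2\Delta\sum_{i<j}\frac{w_j}{w_i}S_i+3\zeta\Delta M^{r_0+2}\sum_{i\le j}S_i.$$
The last coefficient is at most $1/2$. Hence $S_j/w_j\le2M+5\Delta\sum_{i<j}S_i/w_i$, and by induction $S_j\le2M(6\Delta)^jw_j$. Therefore
$$\sum_{j<h}S_j\le2Mh(6\Delta)^{h-1}2^{h(h-1)/2}\le2^{\Gamma+O(\ell)}=o(\tau).$$
By Markov's inequality, (F4) has probability $o(1)$. ∎

### A.4 Proof of Lemma 8

Discard the alternatives outside $Z$, and redefine $m$ and $\ell$ accordingly. Then discard samples, if necessary, to make $\Delta\le\lceil2^{2n/\ell}\rceil$. The hypotheses still hold. For large $m_0$ we now have
$$\ell\le2\sqrt n+1,\qquad\Delta\ge0.6n,\qquad(\Delta m)^6\le2^{n/10}.$$

**Degrees.** Call a vertex *light* if it lies in fewer than $\Delta/100$ samples, and *heavy* otherwise. By Chernoff's bound, a given vertex is light with probability at most $e^{-0.94\Delta}\le2^{-0.8n}$.

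Given a sample and two of its vertices, the number of other samples containing either one is binomial with mean $(2-o(1))\Delta$. So both are light with probability at most $2^{-1.6n}$. Hence, w.h.p.:

* all unanimous vertices are heavy;
* at most $2^{n/2}$ vertices are light;
* no sample contains two light vertices.

**Sparsity.** Let $p_r(E)$ be the number of samples with at least $r$ vertices in $E$. Fix $Y$, $s$ and $t$, and put $\nu=s/2^n$. By Lemma 2 and the binomial tail bound, some $E\subseteq V_Y$ of size $s$ has $p_2(E)\ge ts$ with probability at most
$$\Big[\frac{e|Y|^2}{\nu}\Big(\frac{e\Delta|Y|\nu^{1/2}}t\Big)^t\Big]^s.$$

If $Y=X$, $t=8$ and $\nu\le(\Delta m)^{-4}$, the bracket is at most $\Delta^{-4}$. So w.h.p. $p_2(E)\le8|E|$ whenever $\mu(E)\le(\Delta m)^{-4}$.

Apply this to a random subset of $E$ that keeps each vertex with probability $2/r$. A sample counted by $p_r(E)$ keeps at least two vertices with probability at least $1/2$. Thus
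$$p_r(E)\le32|E|/r\qquad\text{for }r\ge2,\ \mu(E)\le(\Delta m)^{-4}.\tag{4}$$
If such a set $E$ consists of heavy vertices, then $\sum_{r\ge1}p_r(E)\ge\Delta|E|/100$. Consequently
$$p_1(E)\ge(\Delta/100-32\ln M)|E|\ge\Delta|E|/200.\tag{5}$$

Let $\gamma=O(\Delta^{-1/3})$ be the closeness given by Lemma 4 and Theorem 1. If $|Y|=3$, $t=\Delta^{0.9}$ and $\nu\le3\gamma$, the bracket is at most $9e\nu^{t/10-1}\le2^{-t}$. Since $m^32^{-t}\to0$, w.h.p.
$$p_2(E)\le\Delta^{0.9}|E|\qquad\text{whenever $E$ lies on a triple and }\mu(E)\le3\gamma.\tag{6}$$

**The underlying order.** Assume all these events. Suppose that $F$ is unanimous and transitive on $D$, and is $\gamma$-close to a signed dictatorship on no triple. On every triple it is then $\gamma$-close to a rule with an extreme.

Orient each pair as $F$ does on at least half its vertices. The resulting tournament has no cyclic triple, so it is a linear order. Label the alternatives $1,\dots,m$ along it. The *length* of a pair is the difference of its labels. A vertex is *inverted* if $F$ opposes this order there.

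If $u<w<v$, the extreme of this triple is $u$ or $v$. So every pair of length at least $2$ has at most $\gamma2^n$ inverted vertices.

**Growth over many pairs.** Put
$$\delta=\varepsilon/10,\qquad J=\lfloor(1-2\delta)\ell\rfloor,\qquad L_j=2^{\ell-1-(1+\delta)j}.$$
Then $L_J\ge2^{\delta\ell-1}\ge8/\delta$. Let $E_j$ be the set of heavy inverted vertices on pairs of length at least $L_j$. These sets increase with $j$. By unanimity on the pair $\{1,m\}$, the set $E_0$ is non-empty.

Suppose that a sample meets $E_j$ on the pair $uv$, with $j<J$. At least $L_j-2L_{j+1}-1\ge\delta L_j/2-1$ alternatives between $u$ and $v$ are at distance at least $L_{j+1}$ from both. By (1), each gives a different inverted vertex of the sample. At most one of these is light. So the sample has at least $\delta L_j/4\ge2$ vertices in $E_{j+1}$.

If $\mu(E_J)\le(\Delta m)^{-4}$, then (4) and (5) give
$$|E_{j+1}|\ge\frac{\delta\Delta L_j}{25600}|E_j|\qquad(0\le j<J).$$
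Since $(1+\delta)J\le\ell$, it follows that
$$\log|E_J|\ge J(\log\Delta+\ell/2)-O_\varepsilon(\ell)\ge(1-3\delta)\Gamma-O_\varepsilon(\sqrt n)>n.$$
This is a contradiction. So some pair of length at least $L_J$ has at least $(\Delta m)^{-6}2^n\ge2^{0.9n}$ heavy inverted vertices.

**Growth on single pairs.** Let $A$ be the set of heavy inverted vertices on a pair $uv$ of length at least $4$, and suppose $|A|\ge2^{0.9n}$. Let $w=\lfloor(u+v)/2\rfloor$, and let $B$ be the set of inverted vertices on $uw$ and $wv$. Every sample meeting $A$ meets $B$, and $\mu(A\cup B)\le3\gamma$. By (6),
$$\Delta|A|/100\le\Delta^{0.9}(|A|+|B|).$$
So one of the two shorter pairs has at least $\Delta^{1/20}|A|$ heavy inverted vertices.

We can repeat this step $\lfloor\delta\ell\rfloor-2$ times. The final pair has at least
$$2^n(\Delta m)^{-6}\Delta^{(\delta\ell-3)/20}$$
inverted vertices. This exceeds $2^n$, because $m_0$ is large and $\Delta\to\infty$. Hence no such $F$ exists. ∎

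### A.5 Proof of Lemma 14

Write a profile as $(x,y,z)$, where $x$, $y$ and $z$ are the coalitions preferring $a$ to $b$, $a$ to $c$, and $b$ to $c$. The profiles are exactly the triples with $x\cap z\subseteq y\subseteq x\cup z$. Call a coalition *small* if it has at most $0.751n$ members.

A bow tie of type $(a,+)$ has the form $(N,y,z),(x',N,z)$. Conditional on two samples forming one, $|y|$ and $|x'|$ are binomial with mean $3n/4$. So w.h.p. $y$ and $x'$ are small in every such bow tie.

By taking three batches of samples of independent Poisson$(k/4)$ sizes, we may assume that $D$ contains independent sets $D_1,D_2,D_3$. Each contains every profile independently with probability $p=\Theta(2^{-n})$.

Let $H$ be the binary entropy function, and let $\mu_\beta$ include each voter independently with probability $\beta$. We use the following consequence of Chebyshev's inequality, applied to log-probabilities. If a random coalition has independent coordinates with probabilities in $[1/6,5/6]$ and entropy at least $tn$, then any family of at most $2^{tn-n^{2/3}}$ coalitions has probability $o(1)$.

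For fixed $\alpha\in[1/2,1)$ and $\beta\in(1/2,2/3]$, put
$$d=\alpha+\beta-2\alpha\beta\le\tfrac12,\qquad g=H(\beta)+\beta+d-2=H(\beta)-1+(2\beta-1)(1-\alpha).$$
Below, $A$ is a non-empty family of coalitions of size at most $\alpha n$, and $U$ is a family with $N\in U$ and $|U|\le2^{n/2}$. All estimates are uniform in these families.

**Claim 1.** *For all $z$ outside a set of $\mu_\beta$-measure $o(1)$, at least $|A|2^{(d-o(1))n}$ profiles $(x,y,z)$ have $x\in A$ and $y\notin U$.*

Choose $x\in A$ uniformly, $z\sim\mu_\beta$, and $y$ uniformly among its $2^{|x\triangle z|}$ possible values. Given $x$, the mean of $|x\triangle z|$ is at least $dn$. Also, $y$ differs from $x$ independently in each coordinate, with probability in $[1/6,1/3]$, and $H(1/6)>1/2$.

So with probability $1-o(1)$ we have $y\notin U$ and $|x\triangle z|\ge dn-n^{2/3}$. By Markov's inequality, this event has conditional probability at least $1/2$ for all $z$ outside a set of measure $o(1)$. Each pair $(x,y)$ in the event has conditional probability at most $|A|^{-1}2^{-dn+n^{2/3}}$, which proves the claim.

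**Claim 2.** *Suppose $g>0$. W.h.p., whenever $|A|\le2^{(1-d)n}$ and $|U|,|B|\le2^{gn/2}|A|$, the domain contains profiles $(x,y,z)$ and $(x',N,z)$ with $x\in A$, $y\notin U$, $x'\notin B$ and $x'$ small.*

Fix $A,U,B$, and note that $|B|\le2^{(H(\beta)+\beta-1)n}\le2^{2n/3}$. If $z\sim\mu_\beta$ and $x'$ is uniform among its $2^{|z|}$ possible values, then $x'\sim\mu_{1-\beta/2}$. Since $1-\beta/2\in[2/3,3/4]$ and $H(3/4)>2/3$, this coalition is small and outside $B$ with probability $1-o(1)$. So, outside a set of measure $o(1)$, each $z$ has at least $2^{(\beta-o(1))n}$ suitable profiles $(x',N,z)$.

At least $2^{(H(\beta)-o(1))n}$ coalitions $z$ have both this property and that of Claim 1. For each of them, independently, $D_1$ contains suitable profiles of both kinds with probability at least
$$|A|2^{(d-1-o(1))n}\cdot2^{(\beta-1-o(1))n}.$$
The two kinds are distinct because $N\in U$. So the failure probability is at most $\exp(-|A|2^{(g-o(1))n})$. For each value of $|A|$ there are only $\exp(O(n2^{gn/2}|A|))$ choices of $(A,U,B)$. A union bound proves the claim.

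We use two choices of parameters. The first is $(\alpha_1,\beta_1)=(0.751,2/3)$, for which $g_1=H(2/3)-0.917>0.001$. For the second, choose $\alpha_2<1$ so that fewer than $2^{g_1n/4}$ coalitions have more than $\alpha_2n$ members. Then choose $\beta_2$ slightly above $1/2$, so that $g_2>0$. This is possible because $g$ vanishes at $\beta=1/2$ and has positive derivative there.

Put $s=\lceil2^{(1-d_1+g_1/3)n}\rceil$. Since $1-d_1+g_1=\log(3/2)$, we have $ns=o((3/2)^n)$.

**Claim 3.** *W.h.p., for all families $A,B$ of $s$ small coalitions and all $U$, the domain contains profiles $(x,y,z')$, $(x',y',z)$ and $(x',N,z')$ with $x\in A$, $z\in B$ and $y,y'\notin U$.*

Fix $A,B,U$. Say that $z'$ is *reached* if $D_1$ contains a suitable $(x,y,z')$. Each $z'$ covered by Claim 1, with the first parameters, is independently unreached with probability at most $\exp(-2^{\Omega(n)})$.

Every coalition has $\mu_{2/3}$-measure at most $(2/3)^n$. So if the unreached coalitions have measure above $1/3$, at least $(3/2)^n/4$ of those covered by Claim 1 are unreached. This has probability $\exp(-\Omega((3/2)^n))$. The symmetric statement holds for $x'$, using $B$ and $D_2$.

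Among the $3^n$ profiles $(x',N,z')$, both $x'$ and $z'$ have law $\mu_{2/3}$. So at least $3^n/3$ of these profiles have both coalitions reached. The set $D_3$ misses them all with probability $\exp(-\Omega((3/2)^n))$. There are only $\exp(O(ns))$ choices of $(A,B,U)$, and the claim follows.

**The cascade.** Relabelling the alternatives and reversing all rankings preserve the law of $D$. So we may assume the properties above for all twelve symmetric images of $D$.

Let $F$ be unanimous and transitive on $D$. Let $S_{ab}$ be the family of coalitions $G$ for which $F$ prefers $a$ at $U_{ab}^G$, and similarly for the other ordered pairs. Each of the six families contains $N$. Relabel so that $S_{ac}$ is the smallest, and suppose for a contradiction that $|S_{ac}|\le2^{n/2}$. For $(x,y,z)\in D$, transitivity says
$$x\in S_{ab}\text{ and }z\in S_{bc}\ \Rightarrow\ y\in S_{ac},\qquad y\in S_{ac}\ \Rightarrow\ x\in S_{ab}\text{ or }z\in S_{bc}.\tag{7}$$

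Hence, if $(x,y,z),(x',N,z)\in D$ and $x\in S_{ab}$, then $y\in S_{ac}$ or $x'\in S_{ab}$. Let $S'$ be the family of small members of $S_{ab}$. Claim 2, with $U=S_{ac}$ and $B=S'$, gives the following for either choice of parameters. If $A\subseteq S_{ab}$ consists of coalitions of size at most $\alpha n$, then
$$2^{-gn/2}|S_{ac}|\le|A|\le2^{(1-d)n}\quad\Longrightarrow\quad|S'|>2^{gn/2}|A|.\tag{8}$$
We apply (8) three times.

First, a bow tie of type $(a,+)$ puts a small coalition in $S_{ab}$ or in $S_{ac}$. If both families had size at most $2^{g_1n/2}$, then (8) applied to this one coalition would give a contradiction, after exchanging $b$ and $c$ if necessary. Since $S_{ac}$ is the smaller family, $|S_{ab}|>2^{g_1n/2}$.

Second, at least half the members of $S_{ab}$ now have size at most $\alpha_2n$. Apply (8), with the second parameters, to $\lceil|S_{ac}|/2\rceil$ of them. This gives $|S'|\ge|S_{ac}|$.

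Third, apply (8), with the first parameters, to a subfamily of $S'$ of size $\min(|S'|,\lfloor2^{(1-d_1)n}\rfloor)$. The conclusion shows that this subfamily is not all of $S'$, and hence that $|S'|\ge s$.

Thus $S_{ab}$ has at least $s$ small members. Reversing all rankings and exchanging $a$ with $c$ fixes $S_{ac}$ and exchanges $S_{ab}$ with $S_{bc}$. Using a bow tie of type $(c,-)$, we conclude that $S_{bc}$ also has at least $s$ small members.

Apply Claim 3 with $A\subseteq S_{ab}$, $B\subseteq S_{bc}$ and $U=S_{ac}$. By (7), its first two profiles give $z'\notin S_{bc}$ and $x'\notin S_{ab}$. Its third profile then contradicts (7), because $N\in S_{ac}$. So all six families have more than $2^{n/2}$ members, that is, $\eta(F)>2^{-n/2}$. ∎
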